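# Probabilistic Bottleneck Combinatorial Optimization Problems with Independent Weights: an Approximation Scheme for the Probability of Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**

A general bottleneck combinatorial optimization problem is studied in which the element weights are independent nonnegative random variables, known only through samples. We seek a solution with the largest probability of being optimal, of being within a given distance of the optimum or, more generally, of not exceeding a benchmark that depends arbitrarily on all the weights. We show that, up to an additive error $\epsilon$, this probability is governed by deterministic linear criteria whose number depends on $\epsilon$ only. This gives a randomized algorithm with additive error $\epsilon$, polynomial for each fixed $\epsilon$, for every problem whose multi-budget version has an approximation scheme. Paths, assignments, spanning trees and matroid bases are covered. The same holds for the linear sum objective if the benchmark is relaxed by a factor $1+\epsilon$. Unless NP $\subseteq$ BPP, the bottleneck scheme cannot be made fully polynomial, its error cannot be made multiplicative, and independence cannot be dropped. We also answer a question of Kasperski and Zieliński on interval weights: necessary optimality of an element is coNP-complete for bottleneck assignment.

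*Keywords:* bottleneck combinatorial optimization, stochastic optimization, regret, approximation scheme, necessary optimality

## 1. Introduction

In a *bottleneck combinatorial optimization problem* one chooses a feasible subset of a finite set $E$, such as a path, an assignment or a spanning tree, and pays the largest weight among the chosen elements. If the weights are revealed only after the choice, it is natural to judge a solution by its *deviation*, or regret, which is the amount by which its weight exceeds the optimum in hindsight.

Averbakh [1] proved that, for interval weights, the maximal deviation can be minimized in polynomial time whenever the deterministic problem is polynomially solvable. Kasperski and Zieliński [2] carried this over to fuzzy weights. Adopting a criterion from [3], they maximize the *necessity* of the event that the deviation is acceptable. They offer possibility theory as a compromise, because stochastic problems tend to be intractable even for independent weights, and because the distributions are seldom known. This raises the question whether the *probability* of the same event can be maximized.

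That criterion has a long history. Sigal, Pritsker and Solberg [4] asked for the path most likely to be shortest. Daskin, Hesse and ReVelle [5] proposed to minimize the regret that can be guaranteed with a prescribed probability. The general approximation schemes known to us, however, concern criteria such as the *threshold model* [6], where a solution is compared with a fixed number. For sums of independent weights, Li and Deshpande [7] and Li and Yuan [8] approximate the best threshold probability within an additive $\epsilon$, relaxing the threshold by a factor $1+\epsilon$. There are also schemes for expected order statistics of the chosen weights (see, e.g., [9, 10]).

In all these models, the value of a solution is determined by the distributions of its own weights. This fails for the deviation. The optimum depends on the weights of all elements, and it is correlated with each solution in a different way. Optimizing over a sample of scenarios does not remove the difficulty, since for a general list of scenarios the problem is hard to approximate.

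In this paper, we show that independence of the weights is enough. The fixed threshold may be replaced by *any* random benchmark that can be sampled together with the weights. The requirement on the feasible set is the same as in [8], and nothing is assumed about the shape of the distributions.

The proof builds on several known ideas. The reduction to a multi-budget problem through additive signatures follows [8]. The reduction of a polynomial to a few directions is a form of weak regularity [11], and it is closest to the influence-matrix argument of [12] for Gaussian halfspaces. We also use random sign sketches [13], approximation by exponential utilities [7], and the conversion of sums into maxima by exponential scaling [14]. The new steps are a rounding of the benchmark that works for all relevant solutions at once, and signatures of constant dimension that capture the correlation between a solution and the benchmark.

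In Section 3, we give the structural theorem and the approximation scheme, and we establish the limits of approximability. In Section 4, we derive the linear sum case from the bottleneck one. In Section 5, we return to interval weights and settle the complexity of necessary optimality of an element, which was left open in [2]. The proofs are collected in the appendix.

## 2. Preliminaries

Let $E$ have $n$ elements and let $\Phi\subseteq 2^E$ be a nonempty set of *feasible solutions*. A *scenario* is a vector $S=(w_e)_{e\in E}$ of nonnegative weights. For $X\subseteq E$ put
$$F(X)=\max_{e\in X}w_e,\qquad F^*=\min_{Y\in\Phi}F(Y),$$
where $F(\emptyset)=0$. As in [2], the *deviations* of a solution $X$ and of an element $f$ are
$$\delta_X=F(X)-F^*,\qquad \delta_f=\min_{Y\in\Phi:\,f\in Y}F(Y)-F^*.$$
A solution or an element is *optimal* if its deviation is zero. For numbers or vectors $c_e$ we write $c(X)=\sum_{e\in X}c_e$. The symbol $\|\cdot\|$ denotes the $\ell_1$ norm.

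A *multi-budget scheme* for $\Phi$ receives cost vectors $c^1,\dots,c^K\in\mathbb Q_{\ge0}^E$, budgets $D_1,\dots,D_K\ge 0$ and an accuracy $\gamma>0$. It runs in polynomial time for fixed $K$ and $\gamma$, and it returns a feasible solution or nothing. If some $X\in\Phi$ satisfies $c^i(X)\le D_i$ for all $i$, then it must return $Y\in\Phi$ with $c^i(Y)\le(1+\gamma)D_i$ for all $i$. We allow randomization with a small probability of failure. Such schemes exist for paths between two given nodes, spanning trees and perfect matchings [15], and for matroid bases [16]. The scheme for matchings is randomized.

Our algorithms draw independent copies of the random data. Drawing a copy, generating a uniform or exponential variate, and arithmetic on these numbers have unit cost. The costs passed to the multi-budget scheme are rationals of polynomial length.

We say that an object *can be constructed* if, for every fixed failure probability, a randomized algorithm finds it in time polynomial in $n$. A *constant* may depend on the accuracy parameters and on the failure probability, but not on $E$ or on the distributions. By Hoeffding's inequality, the probabilities of polynomially many efficiently recognizable events can be estimated to any inverse polynomial accuracy.

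## 3. Bottleneck combinatorial optimization problems with random weights

In Sections 3 and 4, unless stated otherwise, the weights $w_e$ are independent nonnegative random variables.

### 3.1. A probabilistic formalization of the problem

A *benchmark* is a real random variable $B$, defined on the same probability space as $S$. Its dependence on $S$ is unrestricted. Given samples of $(S,B)$, we wish to solve
$$\max_{X\in\Phi}P_B(X),\qquad\text{where } P_B(X)=\Pr(F(X)\le B).\tag{1}$$

A constant $B$ gives the threshold model. The choice $B=F^*$ gives the probability that $X$ is optimal, and $B=F^*+g$ gives $\Pr(\delta_X\le g)$. Now let $\widetilde G$ be a fuzzy goal with $\lambda$-cuts $[0,\overline g^{\lambda}]$, as in [2]. Let $\Lambda$ be uniform on $(0,1]$ and independent of $S$. For $B=F^*+\overline g^{\Lambda}$ we obtain
$$P_B(X)=\mathbb E\,\mu_{\widetilde G}(\delta_X),$$
which is the probability of the fuzzy event $\delta_X\in\widetilde G$ in the sense of [17]. Thus (1) includes the probabilistic counterpart of the best necessarily soft optimal solution.

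Consider a network whose paths are $\{a\}$, $\{b,c\}$ and $\{b,d\}$. Let $w_a$ be uniform on $\{1,2\}$, let $w_b$ be uniform on $\{0,2\}$, and let $w_c=1$, $w_d=0$. The weights of $\{a\}$ and $\{b,c\}$ have the same distribution. Yet the first path is optimal with probability $1/2$ and the second with probability $1/4$. So the distribution of $F(X)$ does not determine $P_B(X)$.

Linear sums enter the problem even in its simplest case. If all weights lie in $\{0,1\}$, then
$$\Pr(X\text{ is optimal})=\Pr(F^*=1)+\prod_{e\in X}\Pr(w_e=0).$$
Maximizing this is the linear sum problem with costs $-\ln\Pr(w_e=0)$.

### 3.2. Optimality evaluation

For a single set $X$, the value $P_B(X)$ can be estimated by sampling. In order to optimize, we need a short description of it that is valid for all sets at once.

Let $\beta\ge0$ be given. We call $B$ a *$\beta$-benchmark* if its values lie in $\{-1\}\cup[\beta,\infty)$. The value $-1$ is met by no set and serves to discard outcomes. We call $X\subseteq E$ *$\kappa$-safe* if $\Pr(F(X)\le\beta)\ge\kappa$.

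The first step is to make the number of benchmark values constant. Rounding down to a fine grid does not work: when $B=F^*$, every success is a tie, and ties are destroyed by any decrease of $B$. The direction of rounding must depend on the scenario.

**Proposition 1.** *Fix $\kappa,\epsilon\in(0,1)$ and let $B$ be a $\beta$-benchmark. One can construct a set $T\subset[\beta,\infty)$ of constant size containing $\beta$, and a polynomial time rule computing from $(S,B)$ a value $B'\in T\cup\{-1,\infty\}$, such that*
$$|P_B(X)-P_{B'}(X)|\le\epsilon\quad\text{for every $\kappa$-safe }X.$$

PROOF. See Appendix A. □

We next need a fact about set functions. For numbers $m_e$ and $A\subseteq E$, write $m^A=\prod_{e\in A}m_e$.

**Proposition 2.** *Fix $R\ge1$ and $\epsilon\in(0,1)$. There are constants $d,k,L$ with the following property. Let $m_e>0$ for $e\in E$, and let $Q(X)=\sum_{A\subseteq X}b_A$, where $\sum_{A\subseteq E}b_A^2/m^A\le1$. Define $y_e\in\mathbb R^k$ by*
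$$y_{e,j}=\sum_{A\not\ni e,\ |A|<d}\sigma_{jA}\,\frac{b_{A\cup\{e\}}}{\sqrt{m^A}},\tag{2}$$
*where the $\sigma_{jA}$ are independent uniform signs. Call $X$ small if $\prod_{e\in X}(1+m_e)\le R$. Then, except with the prescribed failure probability, all small sets $X,Z$ satisfy*
$$\sum_{e\in X}\|y_e\|\le L,\qquad |Q(Z)-Q(X)|\le R\,\|y(Z)-y(X)\|+\epsilon .$$

PROOF. See Appendix A. □

We apply this to $Q(X)=\Pr(B'=t\mid F(X)\le t)$. The bound on the coefficients then follows from independence and Bessel's inequality, whatever the benchmark is. The result is an additive *signature* of constant dimension.

**Proposition 3.** *Fix $\kappa,\epsilon\in(0,1)$. There are constants $k$, $L\ge1$ and $\gamma_0\in(0,1)$ such that, for every $\beta$-benchmark $B$, one can construct vectors $s_e\in\mathbb Q^k$ with the following properties. For every $\kappa$-safe $X$ and every $Z\subseteq E$:*

*(a) $\sum_{e\in X}\|s_e\|\le L$;*

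*(b) if $\|s(Z)-s(X)\|\le\gamma_0$, then $|P_B(Z)-P_B(X)|\le\epsilon$.*

PROOF. See Appendix A. □

Signatures have entries of both signs and must be matched from both sides. A multi-budget scheme only bounds nonnegative costs from above. The next proposition closes this gap. Its set $Z$ is used only in the analysis and need not be feasible.

**Proposition 4.** *Fix $k$, $L\ge1$ and $\gamma_0\in(0,1)$. There are constants $K$ and $\gamma\in(0,1)$ such that, from any vectors $s_e\in\mathbb Q^k$, one can compute in polynomial time $c^1,\dots,c^K\in\mathbb Q_{\ge0}^E$ with the following property. If $\sum_{e\in X}\|s_e\|\le L$ and*
$$c^i(Y)\le(1+\gamma)\,c^i(X),\qquad i=1,\dots,K,\tag{3}$$
*then some $Z$ with $Y\subseteq Z\subseteq X\cup Y$ satisfies $\|s(Z)-s(X)\|\le\gamma_0$.*

PROOF. See Appendix A. □

Since $Y\subseteq Z$ implies $P_B(Y)\ge P_B(Z)$, these propositions lead to the main structural result. It places no restriction on $X$ or on $B$.

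**Theorem 1.** *Fix $\epsilon\in(0,1)$. There are constants $K$ and $\gamma\in(0,1)$ such that, for any independent nonnegative weights and any benchmark $B$, one can construct $c^1,\dots,c^K\in\mathbb Q_{\ge0}^E$ with the following property. For all $X,Y\subseteq E$, condition (3) implies*
$$P_B(Y)\ge P_B(X)-\epsilon .$$

PROOF. See Appendix A. □

### 3.3. Choosing a robust solution

By Theorem 1, it suffices to search an approximate Pareto set of $K$ deterministic criteria. We generate it by the standard grid of budgets [15].

> **Algorithm 1:** Approximately maximizing the probability of meeting a benchmark
>
> **Input:** samples of $(S,B)$, a multi-budget scheme for $\Phi$, accuracy $\epsilon$.
> **Output:** a solution $Y\in\Phi$.
>
> 1. Construct $c^1,\dots,c^K$ and $\gamma$ by Theorem 1 with accuracy $\epsilon/2$. Discard zero vectors.
> 2. For each $i$, form a geometric progression with ratio $1+\gamma/3$. Start at the least positive entry of $c^i$ and stop at the first term that is at least $c^i(E)$. Let $\mathcal D_i$ consist of these terms and $0$.
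> 3. Run the multi-budget scheme with accuracy $\gamma/3$ for each budget vector in $\prod_i\mathcal D_i$.
> 4. Using fresh samples, estimate $P_B$ within $\epsilon/4$ for each solution found. Return one with the largest estimate.

**Theorem 2.** *Suppose that the weights are independent and nonnegative and that $\Phi$ has a multi-budget scheme. For every fixed $\epsilon\in(0,1)$ and every benchmark $B$, Algorithm 1 runs in polynomial time and, with probability at least $3/4$, returns $Y\in\Phi$ such that*
$$P_B(Y)\ge\max_{X\in\Phi}P_B(X)-\epsilon .$$

PROOF. See Appendix A. □

If the deterministic bottleneck problem is polynomially solvable, then $F^*$ can be computed for each sampled scenario. Samples of the weights alone are then sufficient, and we get the following corollary.

**Corollary 1.** *Consider the bottleneck path, assignment, spanning tree or matroid base problem with independent nonnegative weights. For every fixed $\epsilon>0$, each of the criteria*
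$$\Pr(X\text{ is optimal}),\qquad \Pr(\delta_X\le g),\qquad \mathbb E\,\mu_{\widetilde G}(\delta_X)$$
*can be maximized within an additive $\epsilon$ in randomized polynomial time. For the last criterion, the cuts of $\widetilde G$ are assumed to be efficiently computable.*

An additive guarantee says little if every solution is unlikely to meet the goal. One can then prescribe the reliability and minimize the deviation, as in [5]. There is no loss in the deviation.

**Corollary 2.** *In the setting of Corollary 1, let the weights be integers not exceeding a given $W$, and let $\alpha\in(0,1]$. Let $g^*$ be the least $g$ such that $\Pr(\delta_X\le g)\ge\alpha$ for some $X\in\Phi$. For fixed $\epsilon>0$, one can find $Y\in\Phi$ with*
$$\Pr(\delta_Y\le g^*)\ge\alpha-\epsilon$$
*in randomized time polynomial in the size of the problem and $\log W$.*

PROOF. See Appendix A. □

### 3.4. Limits of approximability

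Three restrictions in Theorem 2 are needed even when $B=F^*$. Write $P(X)=\Pr(X\text{ is optimal})$ and $P^*=\max_{X\in\Phi}P(X)$.

**Proposition 5.** *Consider the bottleneck path problem in acyclic digraphs, with weights in $\{0,1,2,3\}$ and explicitly given distributions. Unless NP $\subseteq$ BPP, no randomized algorithm finds, with probability at least $3/4$, a path $Y$ such that:*

*(i) $P(Y)\ge P^*-\epsilon$, in time polynomial in the input size and $1/\epsilon$, for independent weights;*

*(ii) $P(Y)\ge P^*/n^c$, in polynomial time, for independent weights and any fixed $c\ge 0$;*

*(iii) $P(Y)\ge P^*-1/70$, in polynomial time, when the scenario is drawn uniformly from a given list.*

PROOF. See Appendix A. □

## 4. Linear sum combinatorial optimization problems with random weights

Let $F_\Sigma(X)=\sum_{e\in X}w_e$. Under interval uncertainty, this objective makes regret problems much harder than the bottleneck one (see [2]). In the present model it can be reduced to the bottleneck case.

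Let $\xi_e$, $e\in E$, be independent exponential variables of mean 1, independent of $(S,B)$. Put $F'(X)=\max_{e\in X}w_e/\xi_e$. For every $t\ge0$,
$$\Pr\big(F'(X)\le t\mid S,B\big)=\exp\big(-F_\Sigma(X)/t\big),\tag{4}$$
where $0/0=0$ and $x/0=\infty$ for $x>0$. Hence, for $B\ge0$, the moments of $\exp(-F_\Sigma(X)/B)$ are probabilities of the form (1), with benchmarks $B,B/2,B/3,\dots$. Proposition 3 controls any constant number of them.

**Theorem 3.** *Fix $\epsilon\in(0,1)$. There are constants $K$ and $\gamma\in(0,1)$ such that, for any independent nonnegative weights and any benchmark $B$, one can construct $c^1,\dots,c^K\in\mathbb Q_{\ge0}^E$ for which (3) implies*
$$\Pr\big(F_\Sigma(Y)\le(1+\epsilon)B\big)\ge\Pr\big(F_\Sigma(X)\le B\big)-\epsilon.\tag{5}$$
*If $\Phi$ has a multi-budget scheme, then a solution $Y\in\Phi$ satisfying (5) for all $X\in\Phi$ can be found in randomized polynomial time.*

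PROOF. See Appendix A. □

For a constant $B$, this is the threshold guarantee of [8]. Taking $B$ proportional to $F_\Sigma^*=\min_{X\in\Phi}F_\Sigma(X)$ gives a guarantee for the relative regret.

**Corollary 3.** *Consider the shortest path, assignment, minimum spanning tree or minimum matroid base problem with independent nonnegative weights. For fixed $\epsilon>0$ and given $\rho\ge1$, one can find in randomized polynomial time $Y\in\Phi$ such that*
$$\Pr\big(F_\Sigma(Y)\le(1+\epsilon)\rho F^*_\Sigma\big)\ge\max_{X\in\Phi}\Pr\big(F_\Sigma(X)\le\rho F^*_\Sigma\big)-\epsilon .$$

## 5. Optimality of elements under interval-valued weights

In the assignment problem, $\delta_f$ can be computed in polynomial time for any scenario. The probability that $f$ is optimal can therefore be estimated by sampling. The corresponding question for intervals is harder.

Let each weight range over an interval $[\underline w_e,\overline w_e]$, and let $\overline\delta_f$ be the maximum of $\delta_f$ over all scenarios. The element $f$ is *necessarily optimal* if $\overline\delta_f=0$. Kasperski and Zieliński [2] gave a formula for $\overline\delta_f$ in matroidal problems and left open the complexity of testing necessary optimality in general. Related hardness results for the linear sum objective appear in [18].

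**Proposition 6.** *Deciding whether a given edge is necessarily optimal in the bottleneck assignment problem is coNP-complete, even if every interval is $[0,0]$ or $[0,1]$.*

PROOF. See Appendix A. □

Thus, unless P = NP, there is no polynomially computable general formula for $\overline\delta_f$. Closed intervals are special fuzzy intervals, for which the degree of necessary optimality is 0 or 1. It is therefore also hard to compute this degree for an element with error less than $1/2$.

## 6. Conclusions

We have considered the probabilistic counterpart of the soft optimality criterion. For independent weights, the probability of meeting an arbitrary benchmark is governed, up to $\epsilon$, by a constant number of linear criteria. This yields sample-based additive approximation schemes for paths, assignments, spanning trees and matroid bases. Under the linear sum objective, the benchmark is relaxed by a factor $1+\epsilon$. For evaluating a single element of an assignment, it is the possibilistic model that turns out to be intractable.

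The number of criteria grows very quickly with $1/\epsilon$, so the schemes are of theoretical interest and do not replace the fast algorithms of [2]. We do not know whether the relaxation in Theorem 3 can be removed. Problems without a multi-budget scheme are not covered by our results.

## Appendix A.

A finite set $T\subset\mathbb R$ is an *$\eta$-grid* for $B$ if every open interval disjoint from $T$ contains $B$ with probability at most $\eta$. By the Dvoretzky–Kiefer–Wolfowitz inequality [19], the empirical distribution function of $r$ samples is uniformly within $\eta/2$ of the true one, except with probability $2\exp(-r\eta^2/2)$. In that case the sampled values form an $\eta$-grid. So a grid of constant size can be constructed.

Each construction below makes a constant number of randomized calls, with fresh samples for each. Their failure probabilities are combined by the union bound.

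**Proof (Proposition 1).** Put $\theta=\epsilon/(2+\ln(1/\kappa))$ and $\eta=\theta^5/16$. Take an $\eta$-grid, add $\beta$, and delete the points below $\beta$. Call the result $T$. For $a\in T$, let $a'$ be its successor in $T\cup\{\infty\}$, and define
$$\pi_a=\Pr(a<B<a'),\qquad q_{ae}=\Pr(a<w_e\le a'),$$
$$r_{ae}=\Pr(a<B<a',\ a<w_e\le a').$$
Thus $\pi_a\le\eta$. Estimate each $r_{ae}-\theta q_{ae}$ within $\theta/(2n|T|)$. Let $J_a$ consist of the elements whose estimate is at least this number. Then
$$e\in J_a\Rightarrow r_{ae}\ge\theta q_{ae},\qquad e\notin J_a\Rightarrow r_{ae}\le\theta q_{ae}+\frac{\theta}{n|T|}.\tag{A.1}$$

If $B\in T\cup\{-1\}$, put $B'=B$. If $a<B<a'$, put $B'=a'$ when some $e\in J_a$ has $a<w_e\le B$, and put $B'=a$ otherwise.

Let $N_a$ be the number of elements of $J_a$ with weight in $(a,a']$. Suppose that exactly one of $F(X)\le B$ and $F(X)\le B'$ holds. Then $a<B<a'$ for some $a\in T$. We claim that one of the following occurs:

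1. some $f\in X\setminus J_a$ has weight in $(a,a']$;
2. $N_a\ge2$.

If $B'=a$, some $f\in X$ has weight in $(a,B]$, and $f\notin J_a$ by the rounding rule. If $B'=a'$, some $f\in X$ has weight in $(B,a']$, while a different element, belonging to $J_a$, has weight in $(a,B]$. This proves the claim.

For a $\kappa$-safe $X$, independence gives
$$\sum_{f\in X}\sum_{a\in T}q_{af}=\sum_{f\in X}\Pr(w_f>\beta)\le-\sum_{f\in X}\ln\Pr(w_f\le\beta)\le\ln(1/\kappa).$$
By (A.1), the first case has total probability at most $\sum_a\sum_{f\in X\setminus J_a}r_{af}\le\theta\ln(1/\kappa)+\theta$.

For the second case, let $\mu_a=\mathbb EN_a$. By independence, $\operatorname{Var}N_a\le\mu_a$ and $\Pr(N_a\ge2)\le\mu_a^2$. From (A.1) and the Cauchy–Schwarz inequality,
$$\theta\mu_a\le\mathbb E\big[N_a\mathbf 1(a<B<a')\big]\le\pi_a\mu_a+\sqrt{\pi_a\mu_a}.$$
Since $\pi_a\le\theta/2$, we get $\mu_a\le4\pi_a/\theta^2$. Hence $\sum_a\mu_a^2\le16\eta/\theta^4=\theta$. The two cases together have probability at most $\epsilon$. □

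**Proof (Proposition 2).** Choose $d\ge1$ with $2^{-d/2}R\le\epsilon/4$. For a small $X$, the Cauchy–Schwarz inequality gives
$$\Big|\sum_{A\subseteq X,\,|A|>d}b_A\Big|\le\Big(\sum_{A\subseteq X,\,|A|>d}m^A\Big)^{1/2}\le\Big(2^{-d}\prod_{e\in X}(1+2m_e)\Big)^{1/2}\le\frac\epsilon4.\tag{A.2}$$

Let $Q_d(z)=\sum_{|A|\le d}b_Az^A$ for $z\in\mathbb R^E$. For $|A|<d$, define $a_A\in\mathbb R^E$ by
$$a_{A,e}=b_{A\cup\{e\}}\big/\sqrt{m^{A\cup\{e\}}}\quad(e\notin A),\qquad a_{A,e}=0\quad(e\in A).$$
The matrix $H=\sum_{|A|<d}a_Aa_A^{\top}$ is positive semidefinite, and
$$\operatorname{tr}H=\sum_{|A|\le d}|A|\,b_A^2/m^A\le d.$$

Let $X,Z$ be small, with indicator vectors $\mathbf 1_X,\mathbf 1_Z$. Put $u_e=\sqrt{m_e}\,(\mathbf 1_Z-\mathbf 1_X)_e$, so that $\|u\|_2^2\le m(X)+m(Z)\le2R$. By the mean value theorem, for some $z\in[0,1]^E$ supported on $X\cup Z$,
$$Q_d(\mathbf 1_Z)-Q_d(\mathbf 1_X)=\sum_{|A|<d}z^A\sqrt{m^A}\,\langle a_A,u\rangle .$$
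We have $\sum_A(z^A)^2m^A\le\prod_{e\in X\cup Z}(1+m_e)\le R^2$. Therefore
$$|Q_d(\mathbf 1_Z)-Q_d(\mathbf 1_X)|\le R\sqrt{u^{\top}Hu}.\tag{A.3}$$

Put $v_j=\sum_{|A|<d}\sigma_{jA}a_A$ and $\widehat H=\frac1k\sum_{j=1}^kv_jv_j^{\top}$. Then $\mathbb E\,v_jv_j^{\top}=H$ and
$$\mathbb E\|v_j\|_2^4=(\operatorname{tr}H)^2+2\sum_{A\ne A'}\langle a_A,a_{A'}\rangle^2\le3d^2 .$$
In the Frobenius norm, it follows that $\mathbb E\|\widehat H-H\|_F^2\le3d^2/k$. Let $\tau=\epsilon^2/(8R^3)$. By Markov's inequality, a large constant $k$ ensures $\|\widehat H-H\|_F\le\tau$ with the required probability. This event does not depend on $X$ or $Z$. Assume that it occurs.

By (2), $y_{e,j}=\sqrt{m_e}\,v_{j,e}$. So $\langle v_j,u\rangle$ is the $j$th coordinate of $y(Z)-y(X)$, and
$$u^{\top}Hu\le u^{\top}\widehat Hu+2R\tau\le\|y(Z)-y(X)\|^2+\frac{\epsilon^2}{4R^2}.$$
Together with (A.3), and (A.2) applied to $X$ and $Z$, this gives the bound on $|Q(Z)-Q(X)|$.

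Finally, the largest eigenvalue of $\widehat H$ is at most $d+1$, so $\|v_j\|_2^2\le k(d+1)$. Hence
$$\sum_{e\in X}\|y_e\|\le\sum_{j}\|v_j\|_2\sqrt{m(X)}\le k\sqrt{k(d+1)R}=:L.\qquad\square$$

**Proof (Proposition 3).** Apply Proposition 1 with parameters $\kappa/2$ and $\epsilon/4$ to obtain $T$ and $B'$. Write $p_{te}=\Pr(w_e\le t)$. By estimation, find a set $E_0$ with
$$\{e:p_{\beta e}\ge\kappa\}\subseteq E_0\subseteq\{e:p_{\beta e}\ge\kappa/2\}.$$
Every $\kappa$-safe set is contained in $E_0$. For $e\in E_0$ and $t\in T$, put
$$h_{te}=-\ln p_{te},\qquad m_e=\frac{1+1/n}{p_{\beta e}}-1 .$$
Then $1/n\le m_e\le4/\kappa$. Every $(\kappa/2)$-safe subset of $E_0$ is small for $R=6/\kappa$.

Fix $t\in T$. The variables $\phi_e=\mathbf 1(w_e\le t)/p_{te}-1$, $e\in E_0$, are independent. They have mean zero and variance $1/p_{te}-1\le m_e$. So the products $\phi^A$, $A\subseteq E_0$, are pairwise orthogonal, and $\mathbb E(\phi^A)^2\le m^A$. Put
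$$b_{t,A}=\mathbb E\big[\mathbf 1(B'=t)\,\phi^A\big].$$
Bessel's inequality gives $\sum_Ab_{t,A}^2/m^A\le1$; products that vanish almost surely contribute nothing. Since $\sum_{A\subseteq X}\phi^A=\prod_{e\in X}(1+\phi_e)$, we have for $X\subseteq E_0$
$$Q_t(X):=\sum_{A\subseteq X}b_{t,A}=\Pr(B'=t\mid F(X)\le t)\in[0,1].$$
Consequently,
$$P_{B'}(X)=\Pr(B'=\infty)+\sum_{t\in T}\exp(-h_t(X))\,Q_t(X).\tag{A.4}$$

Apply Proposition 2 to each $Q_t$, with ground set $E_0$ and accuracy $\epsilon/(4|T|)$. Let $y^t_e$ be the resulting vectors. Define
$$\bar s_e=\big(0,(h_{te})_{t\in T},(y_e^t)_{t\in T}\big)\quad(e\in E_0),\qquad \bar s_e=(1,0,\dots,0)\quad(e\notin E_0).$$
Let $X$ be $\kappa$-safe. Then $h_t(X)\le\ln(1/\kappa)$, so Proposition 2 bounds $\sum_{e\in X}\|\bar s_e\|$ by a constant.

Put $\gamma_0=\epsilon/(8R)$, so that $2\gamma_0<\ln2$. Suppose that $\|\bar s(Z)-\bar s(X)\|\le2\gamma_0$. The first coordinate shows that $Z\subseteq E_0$, and the coordinate $h_\beta$ shows that $Z$ is $(\kappa/2)$-safe. By (A.4) and Proposition 2,
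$$|P_{B'}(Z)-P_{B'}(X)|\le\sum_{t\in T}\big(|h_t(Z)-h_t(X)|+|Q_t(Z)-Q_t(X)|\big)\le2R\gamma_0+\frac\epsilon4=\frac\epsilon2 .$$
Proposition 1 now gives $|P_B(Z)-P_B(X)|\le\epsilon$. Hence any rational vectors with $\sum_e\|s_e-\bar s_e\|\le\gamma_0$ satisfy (a) and (b).

It remains to construct such vectors. Formula (2) uses only the coefficients with $|A|\le d$, and
$$b_{t,A}=\sum_{C\subseteq A}(-1)^{|A\setminus C|}\,\frac{\Pr(B'=t,\ F(C)\le t)}{\prod_{e\in C}p_{te}}.$$
Once the signs are drawn, each coordinate of $\bar s_e$ is an explicit function of $n^{O(d)}$ probabilities of recognizable events. On the domain where all $p_{te}\in[\kappa/4,1]$, we have $m_e\ge1/n$, and this function has Lipschitz constant $n^{O(d)}$. Estimates of inverse polynomial accuracy therefore suffice. □

**Proof (Proposition 4).** Put $\rho=\gamma_0/(7L)$ and $\ell_e=\|s_e\|$. Partition the unit ball of $\mathbb R^k$ into a constant number $K_1$ of grid cells of diameter at most $\rho$. Let $\tau=\rho/K_1$ and $\gamma=\tau/(2L)$. Partition also the ball of radius $L$ into a constant number of grid cells of diameter at most $\rho\tau$.

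Ignore the elements with $\ell_e=0$, and divide the others into classes.

- *Light* elements have $0<\ell_e\le\tau$. They are classified by the cell of $s_e/\ell_e$ in the first partition, and they cost $\ell_e$.
- *Medium* elements have $\tau<\ell_e\le L$. They are classified by the cell of $s_e$ in the second partition, and they cost 1.
- *Heavy* elements have $\ell_e>L$. They form one class and cost 1.

For each class $C$, let $c^C$ have these costs on $C$ and be zero elsewhere.

Let $X,Y$ satisfy the assumptions. The set $X$ has no heavy elements and at most $L/\tau$ medium ones. By (3), $Y$ has no heavy elements. Since $\gamma L/\tau<1$, it has no more elements than $X$ in any medium class.

Start with $Z=Y$. In each class $C$, add elements of $(X\setminus Y)\cap C$ one at a time until $c^C(Z)\ge c^C(X)$. This is possible, because adding all of them makes $Z\supseteq X\cap C$.

Now $X$ and $Z$ have equally many elements in each medium class. Pairing them shows that the medium classes contribute at most $(L/\tau)\rho\tau=\rho L$ to $\|s(Z)-s(X)\|$.

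In a light class,
$$c^C(X)\le c^C(Z)\le(1+\rho)c^C(X)+\tau .$$
Comparing each direction $s_e/\ell_e$ with one fixed direction from the class gives
$$\|s(Z\cap C)-s(X\cap C)\|\le\rho\,c^C(X)+\rho\,c^C(Z)+\big(c^C(Z)-c^C(X)\big).$$
Over the light classes, $\sum c^C(X)\le L$ and $\sum(c^C(Z)-c^C(X))\le\rho L+K_1\tau\le2\rho L$. Thus $\sum c^C(Z)\le3L$, and these classes contribute at most $6\rho L$. The total is at most $7\rho L=\gamma_0$. □

**Proof (Theorem 1).** We begin with an observation. Let $T$ be an $\eta$-grid for $B$, and let $V\ge0$ be a random variable with $\Pr(V\le B)>2\eta$. Then some $\beta\in T$, $\beta\ge0$, satisfies
$$\Pr(V\le\beta)\ge\eta,\qquad\Pr(V\le B<\beta)\le2\eta.\tag{A.5}$$
Indeed, $\Pr(V\le B)\le\Pr(V\le\max T)+\eta$, so the first inequality holds for $\max T$. Let $\beta$ be the least point of $T$ for which it holds. Clearly $\beta\ge0$. Let $\beta^-$ be its predecessor, or $-\infty$ if there is none. The event $V\le B<\beta$ implies $V\le\beta^-$ or $\beta^-<B<\beta$, which gives the second inequality.

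Now take $\eta=\epsilon/3$ and construct an $\eta$-grid $T$. For each nonnegative $\beta\in T$, define the $\beta$-benchmark $B^\beta$ to be $B$ if $B\ge\beta$, and $-1$ otherwise. Apply Proposition 3 to $B^\beta$ with both parameters equal to $\eta$, and then apply Proposition 4. Collect the cost vectors obtained for all $\beta$.

Let $X,Y$ satisfy (3). We may assume $P_B(X)>2\eta$, since otherwise there is nothing to prove. Choose $\beta$ by (A.5) with $V=F(X)$. Then $X$ is $\eta$-safe for this $\beta$. Propositions 3 and 4 provide $Z\supseteq Y$ such that
$$P_B(Y)\ge P_{B^\beta}(Z)\ge P_{B^\beta}(X)-\eta\ge P_B(X)-3\eta.\qquad\square$$

**Proof (Theorem 2).** Each $\mathcal D_i$ has polynomial size and $K$ is constant, so the running time is polynomial. Let $X$ maximize $P_B$ over $\Phi$. Some budget vector satisfies $c^i(X)\le D_i\le(1+\gamma/3)c^i(X)$ for all $i$. Since $(1+\gamma/3)^2\le1+\gamma$, the solution returned for this vector satisfies (3). By Theorem 1, its value is at least $P_B(X)-\epsilon/2$. Step 4 loses at most another $\epsilon/2$. Allow failure probability $1/12$ for each of Step 1, this call in Step 3, and Step 4. □

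**Proof (Corollary 2).** To test an integer $g$, run Algorithm 1 repeatedly with $B=F^*+g$ and accuracy $\epsilon/3$. Estimate the values of the outputs within $\epsilon/3$, and accept $g$ if some estimate is at least $\alpha-2\epsilon/3$. With polynomially many repetitions and samples, the following holds with high probability throughout $O(\log(W+2))$ tests. Every tested $g\ge g^*$ is accepted, and every accepted $g$ comes with a solution $Y$ satisfying $\Pr(\delta_Y\le g)\ge\alpha-\epsilon$.

Regard $-1$ as rejected and $W$ as accepted, with any feasible solution. Bisection finds an accepted $g$ such that $g-1$ is rejected. Since $g^*$ is an integer, $g\le g^*$. □

**Proof (Proposition 5).** Parallel arcs are allowed; they can be removed by subdivision with arcs of weight 0.

We use a *chain* built from disjoint nonempty groups of items $G_1,\dots,G_N$. It has nodes $u_0,\dots,u_N$, with source $u_0$ and sink $u_N$. Each item $a\in G_i$ has its own path $u_{i-1}\to a^-\to a^+\to u_i$. The outer arcs have weight 1. The middle arc, identified with $a$, has weight 2 with probability $q$ and weight 0 otherwise. A *chain path* selects one item from each group and has weight 1 or 2. Whatever arcs are added, $F^*\le2$, and every chain path satisfies
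$$P(X)=\Pr(F^*=2)+(1-q)^N\big(1-\Pr(F^*=0\mid F(X)=1)\big).\tag{A.6}$$

(i) Take an instance of MAX CUT with $N$ vertices and $M\ge1$ edges. Let $G_i=\{x_i,\bar x_i\}$, so that a chain path $X$ defines a cut. For each edge $ij$, form the pairs $\{x_i,\bar x_j\}$ and $\{\bar x_i,x_j\}$. The number of pairs disjoint from $X$ equals the size $\operatorname{cut}(X)$ of its cut.

Put $q=1/(10N)$ and $p=q^2/(4M^2)$, and add the following arcs.

- For each pair $C$, add a node $v_C$ and an arc $u_0\to v_C$ that has weight 0 with probability $p$ and weight 3 otherwise. Add arcs $v_C\to a^-$ of weight 0 for $a\in C$.
- Add a node $z$, arcs $a^+\to z$ of weight 0 for all items, and an arc $z\to u_N$ with weight uniform on $\{0,3\}$.

A path that is not a chain path has weight 3 with probability at least $1/2$, so its value is at most $1/2$.

We have $F^*=0$ exactly when $z\to u_N$ has weight 0 and, for some $C$, both $u_0\to v_C$ and an item of $C$ have weight 0. For a chain path $X$, the Bonferroni inequalities give
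$$\Pr(F^*=0\mid F(X)=1)=\tfrac12\big(2Mp-pq^2\operatorname{cut}(X)-\zeta_X\big),$$
where $0\le\zeta_X\le2M^2p^2=pq^2/2$. By (A.6), every chain path has value greater than $0.8$. Moreover, one that defines a maximum cut is better by at least $pq^2/5$ than one that does not. Accuracy $\epsilon=pq^2/6$ therefore yields a maximum cut.

(ii) Take a 3SAT formula. Form a group $\{x_i,\bar x_i\}$ for each variable, followed by a group of three literal occurrences for each clause. Let $m$ be the number of items, and put $q=1/2$. A variable item *conflicts* with each occurrence of the opposite literal. A chain path without conflicts exists exactly when the formula is satisfiable, and it gives a satisfying assignment.

Let $r=2m$. A *link of level $\ell$* consists of $r$ stages in series. Each stage has $r$ parallel arcs, with weights uniform on $\{\ell,3\}$. Add links of level 0 from $u_0$ to $a^-$ for each variable item $a$, from $a^+$ to $b^-$ for each conflict $(a,b)$, and from $b^+$ to $u_N$ for each occurrence $b$. Add one link of level 1 from $u_0$ to $u_N$. The network is acyclic. It has at most $3m$ links and $n=O(m^3)$ arcs.

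Put $\zeta=3mr2^{-r}$. A path through a link is optimal with probability at most $2^{-r}\le\zeta$. Except with probability $\zeta$, every link can be traversed at its level. In that case a chain path with a conflict is not optimal. If its weight is 2, the link of level 1 is better. If its weight is 1, its two conflicting items give $F^*=0$. So such a path also has value at most $\zeta$.

Every path of weight 0 contains two conflicting items. Hence a chain path without conflicts is optimal whenever exactly its items have weight 0, and its value is at least $2^{-m}$. The ratio $2^{-m}/\zeta=2^m/(6m^2)$ exceeds $n^c$ for large $m$. An algorithm as in (ii) would thus find satisfying assignments.

(iii) For the MAX CUT instance in (i), join $u_{i-1}$ to $u_i$ by two parallel arcs $x_i,\bar x_i$. For each of the $2M$ pairs, list the scenario in which its two arcs have weight 1 and all others have weight 0. Then $F^*=0$ in every scenario, and $P(X)=\operatorname{cut}(X)/(2M)$. Since $P^*\ge1/4$, an additive error of $1/70$ gives approximation ratio at least $33/35$ for MAX CUT. Any constant ratio above $16/17$ is NP-hard to achieve [20]. □

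**Proof (Theorem 3).** Let $\eta=\epsilon/5$. Choose a continuous $\psi:[0,1]\to[0,1]$ that equals 0 on $[0,\exp(-1-\epsilon)]$ and 1 on $[\exp(-1),1]$. By the Weierstrass theorem, some polynomial $\sum_{j=0}^{\nu}a_jx^j$, $\nu\ge1$, is within $\eta$ of $\psi$ on $[0,1]$. Put $M=1+\sum_j|a_j|$.

Construct an $\eta$-grid $T$ for $B$. For each nonnegative $\beta\in T$ and $j=1,\dots,\nu$, let $B_j=B/j$ if $B\ge\beta$, and $B_j=-1$ otherwise. These are $(\beta/\nu)$-benchmarks. Apply Proposition 3 to each of them, using the independent weights $w_e/\xi_e$, the parameter $\kappa=\eta\exp(-\nu)$ and accuracy $\eta/M$. Concatenate the $\nu$ signatures and apply Proposition 4 with the bound $\nu L$. Collect the cost vectors obtained for all $\beta$.

Let $X,Y$ satisfy (3). We may assume $\Pr(F_\Sigma(X)\le B)>2\eta$. Choose $\beta$ by (A.5) with $V=F_\Sigma(X)$. By (4),
$$\Pr(F'(X)\le\beta/\nu)=\mathbb E\exp(-\nu F_\Sigma(X)/\beta)\ge\eta\exp(-\nu),$$
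so $X$ is $\kappa$-safe for the new weights.

For $A\subseteq E$, put $U_A=\exp(-F_\Sigma(A)/B)$ if $B\ge\beta$, and $U_A=0$ otherwise. Again by (4), $\mathbb EU_A^j=\Pr(F'(A)\le B_j)$. Propositions 3 and 4 therefore give a single set $Z\supseteq Y$ such that
$$|\mathbb EU_Z^j-\mathbb EU_X^j|\le\eta/M,\qquad j=1,\dots,\nu .$$
It follows that $|\mathbb E\psi(U_Z)-\mathbb E\psi(U_X)|\le3\eta$. Since $F_\Sigma(Y)\le F_\Sigma(Z)$,
$$\begin{aligned}\Pr\big(F_\Sigma(Y)\le(1+\epsilon)B\big)&\ge\mathbb E\psi(U_Z)\ge\mathbb E\psi(U_X)-3\eta\\&\ge\Pr\big(F_\Sigma(X)\le B,\ B\ge\beta\big)-3\eta\\&\ge\Pr\big(F_\Sigma(X)\le B\big)-5\eta .\end{aligned}$$
This is (5). For the last assertion, run Algorithm 1 with these cost vectors, constructed for accuracy $\epsilon/2$. In Step 4, estimate $\Pr(F_\Sigma(Y)\le(1+\epsilon)B)$. The proof of Theorem 2 then applies. □

**Proof (Proposition 6).** Suppose that $f$ is not optimal in some scenario. Let $Y$ be optimal in it, with weight $t$. Every solution containing $f$ has an element heavier than $t$, and this element lies outside $Y$. So $f$ remains non-optimal when the weights in $Y$ are set to their lower bounds and all others to their upper bounds. This scenario can be checked in polynomial time, which proves membership in coNP.

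For hardness, take a nonempty 3SAT formula in which each clause has three distinct variables. For a variable $i$ with $o_i\ge1$ occurrences, take a cycle $C_i$ with edges numbered $1,\dots,6o_i$. Its vertices are alternately *left* and *right*. Its two perfect matchings represent the two truth values. For the $k$th occurrence, *mark* whichever of the edges $6k-1$ and $6k$ belongs to the matching that makes this literal false. No two marked edges share a vertex or are joined by an edge of the cycle.

Add left vertices $a,a'$, right vertices $b,b'$, and the edges $ab'$, $a'b$ and $f=ab$. For each clause, let $l_1r_1,l_2r_2,l_3r_3$ be its marked edges in increasing order of variables, with $l_1,l_2,l_3$ on the left. Add the edges $b'l_1$, $r_1l_2$, $r_2l_3$ and $r_3a'$. The edges of the cycles $C_i$ have interval $[0,1]$, and all others have $[0,0]$.

A perfect matching that avoids $f$ contains $ab'$ and $a'b$. The neighbors of the left vertices of $C_i$ lie in $C_1\cup\dots\cup C_i\cup\{b'\}$. By induction on $i$, each cycle is matched internally. Hence the perfect matchings avoiding $f$ are exactly the matchings $M_\tau$ that correspond to truth assignments $\tau$.

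If $\tau$ falsifies a clause, then
$$a,\ b',\ l_1,\ r_1,\ l_2,\ r_2,\ l_3,\ r_3,\ a',\ b,\ a$$
is an $M_\tau$-alternating cycle. Switching along it inserts $f$ and adds only edges of weight 0. So if the formula is unsatisfiable, then $f$ is optimal in every scenario.

Now let $\tau$ satisfy the formula. Give weight 1 to the edges of the cycles $C_i$ outside $M_\tau$, and weight 0 to all other edges. Then $F^*=0$. If $f$ were optimal, there would be an $M_\tau$-alternating cycle of zero-weight edges through $f$. It runs through $b,a,b'$ and the vertex $l_1$ of some clause, and then follows the edge of $M_\tau$ at $l_1$. Its next edge cannot belong to any $C_i$, so that edge of $M_\tau$ is the marked edge $l_1r_1$. The cycle must continue to $l_2$, and the same argument gives $l_2r_2,l_3r_3\in M_\tau$. Thus $\tau$ falsifies the clause, a contradiction.

Hence $f$ is necessarily optimal if and only if the formula is unsatisfiable. □
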